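# Conditional Coverage of Rectified Conformal Prediction by Counting Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the conditional coverage theorem for rectified conformal prediction of Plassier et al. (2025), with the same hypotheses and the same constant. The original proof derives the Beta law of the calibration threshold on the probability scale and computes its moments. We show that this law is not needed. The conformal threshold and any fixed threshold are both cutoffs for the rank of the test score, so their disagreement is measured by one binomial count. The same count recovers the sharper one-sided bounds of the original paper and yields the asymptotically optimal constant in the calibration term.

## 1 Introduction

Conformal prediction turns a fitted model into prediction sets with finite-sample coverage (Papadopoulos et al., 2002; Vovk et al., 2005). Its marginal guarantee rests on one fact: the rank of the test score among all the scores is uniform.

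Coverage at a given covariate value is harder to obtain, and informative sets cannot guarantee it for all distributions (Vovk, 2012). Rectified conformal prediction (RCP; Plassier et al., 2025) approximates it by adjusting the score with an estimated conditional quantile before calibration. The main theorem of that paper bounds the resulting conditional coverage error. Its proof moves the problem to the uniform scale, derives the density of a uniform order statistic, and evaluates Beta integrals.

In this paper, we derive that theorem from the uniform rank instead. Our **contributions** are the following.

- We give a self-contained proof of the theorem that uses no probability integral transform, no distribution of an order statistic, and no special function (see Section 3 for the idea and Appendix A.1 for the complete proof).
- We obtain the incomplete beta bounds of Plassier et al. (2025) as an intermediate line of this proof, in the form of finite binomial sums (see Proposition 1).
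- We improve the calibration term and show that the new constant is asymptotically optimal (see Proposition 2). The proof of the theorem does not depend on this addition.

## 2 Background

We use the setting of Plassier et al. (2025).

**Rectified scores.** A real-valued conformity score $V(x,y)$ and a quantile estimate $\widehat\tau(x)$ are fitted on data $\mathcal D_{\rm fit}$. All probabilities below are conditional on these data. Let $f_t(v)$ be jointly measurable in $(t,v)\in\mathbb T\times\mathbb R$, with $\mathbb T\subseteq\mathbb R$ Borel.

**H1.** Each $f_t$ is strictly increasing. For some $\varphi\in\mathbb R$, the map $\tilde f_\varphi\colon t\mapsto f_t(\varphi)$ is continuous and strictly increasing on $\mathbb T$. The image of each of these maps contains the range of $V$.

**H2.** The estimate $\widehat\tau$ takes its values in $\mathbb T$.

Define
$$
V_\varphi(x,y)=\tilde f_\varphi^{-1}\big(V(x,y)\big),\qquad \tilde V(x,y)=f_{\widehat\tau(x)}^{-1}\big(V(x,y)\big).
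$$
The estimate $\widehat\tau$ targets the conditional $(1-\alpha)$-quantile of $V_\varphi$. Its error is measured by
$$
\epsilon_{\widehat\tau}(x)=\mathbb P\big(V_\varphi(X,Y)\le\widehat\tau(x)\mid X=x\big)-(1-\alpha).
$$

**Calibration.** Let $(X_i,Y_i)$, $1\le i\le n$, be the calibration pairs, and let $(X,Y)=(X_{n+1},Y_{n+1})$ be the test pair. Write $S_i=\tilde V(X_i,Y_i)$ and $S=S_{n+1}$. For $\alpha\in(0,1)$, put
$$
k=\lceil(n+1)(1-\alpha)\rceil,\qquad \mu=\frac{k}{n+1}.
$$
Let $Q$ be the $k$th smallest of $S_1,\dots,S_n,+\infty$. RCP returns $\mathcal C_\alpha(x)=\{y:\tilde V(x,y)\le Q\}$.

**Conditional coverage.** We study
$$
c_\alpha(x)=\mathbb P\big(Y\in\mathcal C_\alpha(X)\mid X=x\big),
$$
which averages over the calibration pairs. Let $F$ be the CDF of $S$ and $F_x$ its conditional CDF given $X=x$. We write $F^{-1}(u)=\inf\{t:F(t)\ge u\}$, $\beta=F(\varphi)$, and $z_+=\max(z,0)$.

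## 3 Comparing Thresholds by Counting

**A motivation for counting.** A fixed threshold $t$ has conditional coverage $F_x(t)$. Replacing $t$ by $Q$ changes the outcome only when the test score falls between the two. Under the Lipschitz hypothesis of the theorem, conditioning on $X=x$ multiplies the probability of this event by at most $\mathrm L$. It is therefore enough to find its unconditional probability, where symmetry is available.

**Two cutoffs for one rank.** Count the scores up to $t$, *including the test score*:
$$
N_t=\#\{i\le n+1:S_i\le t\}.
$$
Suppose there are no ties, and let $R$ be the rank of $S$ among the $n+1$ scores. The threshold $Q$ covers the test point exactly when $R\le k$. The threshold $t$ covers it exactly when $R\le N_t$. Since $N_t$ is symmetric in all the scores, $R$ is still uniform given $N_t$. The two thresholds thus disagree with probability
$$
\frac{\mathbb E|N_t-k|}{n+1}.
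$$

**Example 1.** Take independent uniform scores on $[0,1]$, with $n=2$, $k=1$ and $t=1/2$. The event $Q<S\le t$ is the event $1<R\le N_t$. It allows one of the three ranks when $N_t=2$, and two when $N_t=3$. Its probability is $\frac38\cdot\frac13+\frac18\cdot\frac23=\frac5{24}$. Plassier et al. (2025, Appendix B.5) obtain this number by integrating against a Beta density.

## 4 Related Work

The closest work is the original proof (Plassier et al., 2025, Appendix B.5), which is the only earlier proof of the theorem that we know. We keep three of its elementary steps: writing the coverage as $\mathbb E F_x(Q)$, treating the two directions of error separately, and splitting a mean absolute deviation into equal halves. The rest is replaced as follows.

| Task | Original proof | This proof |
|---|---|---|
| Use the Lipschitz hypothesis | Transform to uniform scores, prove $S=F^{-1}(F(S))$ almost surely, and identify the extension of $F_x\circ F^{-1}$ as a conditional CDF | Enclose an interval between two quantiles |
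| Handle the random threshold | Identify $F(Q)$ as a uniform order statistic, differentiate a binomial tail to get its density, and use a reflection identity | Uniformity of the test rank |
| Obtain the constant | Two moments, from ratios of Beta functions | Variance and mode of a binomial variable |

The Beta law is a standard tool for studying the calibration threshold (Vovk, 2012), and Marques F. (2023) derives it combinatorially from a sequence of future test points. Ramos et al. (2026) transport it through maps of the same form as $F_x\circ F^{-1}$. Gui et al. (2026, Appendix D.4) use its mean and variance to control the disagreement between a conformal set and a population oracle. Conditional coverage bounds under other hypotheses are given by Min et al. (2026) and Isaev et al. (2026).

Binomial counts of the $n$ calibration scores are also familiar. They give tail probabilities of $Q$, which are then bounded (Duchi, 2025) or integrated over thresholds (Dhillon et al., 2023; Ramos et al., 2026). Including the test score in the count removes this integration.

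Our ingredients are classical, and we claim only their use for this theorem. Conditioning on the unordered scores is the usual argument for marginal validity; see, e.g., Tibshirani et al. (2019). In analytic terms, our counting identity is an integrated form of the relation between Beta and binomial tails, and its proof is in the spirit of the symmetry argument for Bayes's billiard table. Bounding the largest probability from below by the reciprocal of the number of outcomes is standard in the method of types (Cover and Thomas, 2006, Chapter 11). The exact binomial mean deviation used for Proposition 2 is due to de Moivre; see Diaconis and Zabell (1991).

## 5 Theoretical Guarantees

The remaining hypotheses of the original theorem are the following.

**H3.** The $n+1$ calibration and test pairs are i.i.d. and independent of $\mathcal D_{\rm fit}$.

**H4.** The CDF $F$ is continuous. For $\mathrm P_X$-almost every $x$, the map $F_x\circ F^{-1}$ is $\mathrm L$-Lipschitz on $(0,1)$.

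**Theorem 1** (Plassier et al., 2025, Theorem 2). *Assume H1–H4. If $1/(n+1)\le\alpha<1$, then for $\mathrm P_X$-almost every $x$,*
$$
\big|c_\alpha(x)-(1-\alpha)-\epsilon_{\widehat\tau}(x)\big|\le \mathrm L\left(|\beta-\mu|+\frac1{4\sqrt{n+2}}\right).\tag{1}
$$
*If $0<\alpha<1/(n+1)$, then $Q=+\infty$ and $c_\alpha(x)=1$.*

Appendix A.1 contains the whole proof. It allows $F$ to have flat parts and $\beta$ to equal $0$ or $1$. The number $n+2$ enters as the number of possible values of $N_t$.

**One-sided bounds.** Stopping the proof before its last step gives a finer statement.

**Proposition 1.** *Assume H1–H4 and $1/(n+1)\le\alpha<1$. Let $B\sim\mathrm{Bin}(n+1,\beta)$. For $\mathrm P_X$-almost every $x$,*
$$
-\mathrm L\,\frac{\mathbb E(B-k)_+}{n+1}\le c_\alpha(x)-(1-\alpha)-\epsilon_{\widehat\tau}(x)\le \mathrm L\,\frac{\mathbb E(k-B)_+}{n+1}.\tag{2}
$$

Appendix A.2 proves this and checks that the two bounds equal the incomplete beta bounds of the original paper.

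**The optimal constant.** Evaluating the binomial mean deviation exactly improves (1).

**Proposition 2.** *Inequality (1) remains true when $1/(4\sqrt{n+2})$ is replaced by the smaller quantity*
$$
\sqrt{\frac{\mu(1-\mu)}{2\pi(n+1)}}.
$$
*Conversely, fix $\alpha\in(0,1)$ and $\mathrm L>1$. There is a model, not depending on $n$, that satisfies H1–H4 with $\epsilon_{\widehat\tau}\equiv0$, $\beta=1-\alpha$ and $\mathbb P(X=0)>0$, and in which*
$$
\lim_{n\to\infty}\sqrt n\,\big(1-\alpha-c_\alpha(0)\big)=\mathrm L\sqrt{\frac{\alpha(1-\alpha)}{2\pi}}.
$$

See Appendix A.3 for the proof. In this model $|\beta-\mu|<1/(n+1)$, so the improved bound is attained to first order.

## 6 Conclusion

The conditional guarantee for RCP follows from the same symmetry as the marginal one. Marginal validity compares the test rank with $k$. The conditional bound compares it with both $k$ and $N_t$, and pays a factor $\mathrm L$ for the ranks in between.

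## A Proofs

### A.1 Proof of Theorem 1

If $\alpha<1/(n+1)$, then $k=n+1$, so $Q=+\infty$ and every response is covered. Otherwise $1\le k\le n$.

By H1 and H2, both $\tilde V(x,y)\le\varphi$ and $V_\varphi(x,y)\le\widehat\tau(x)$ are equivalent to $V(x,y)\le f_{\widehat\tau(x)}(\varphi)$. By H3, $Q$ is independent of the test pair. Hence
$$
1-\alpha+\epsilon_{\widehat\tau}(x)=F_x(\varphi),\qquad c_\alpha(x)=\mathbb E F_x(Q).\tag{3}
$$

**Step 1: remove the conditioning.** We claim that for almost every $x$,
$$
F_x(t)-F_x(s)\le \mathrm L\,\mathbb P(s<S\le t)\qquad\text{for all }s,t\in\mathbb R.\tag{4}
$$
Only $s<t$ needs proof. Since $F$ is continuous, $I=\{t:0<F(t)<1\}$ is an open interval containing $S$ almost surely. Fix $x$ such that $\mathbb P(S\in I\mid X=x)=1$ and the Lipschitz condition holds; almost every $x$ qualifies.

For $s<t$ in $I$ and $F(t)<v<1$, we have $F^{-1}(F(s))\le s<t\le F^{-1}(v)$. Thus $F_x(t)-F_x(s)\le \mathrm L(v-F(s))$, and letting $v\downarrow F(t)$ gives (4). For arbitrary $s<t$, exhaust $(s,t]\cap I$ by such intervals, noting that neither law of $S$ has mass outside $I$.

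**Step 2: count ranks.** The scores are almost surely distinct because they are i.i.d. with a continuous CDF. Let $R$ be the rank of $S$ among $S_1,\dots,S_{n+1}$, in increasing order. For $t\in\mathbb R$, let $N_t=\#\{i\le n+1:S_i\le t\}$. Then
$$
S\le Q\iff R\le k,\qquad S\le t\iff R\le N_t.
$$
Given the unordered set of scores, $N_t$ is fixed and $R$ is uniform on $\{1,\dots,n+1\}$ by symmetry. Therefore
$$
\mathbb P(t<S\le Q)=\frac{\mathbb E(k-N_t)_+}{n+1},\qquad \mathbb P(Q<S\le t)=\frac{\mathbb E(N_t-k)_+}{n+1}.\tag{5}
$$
Substitute $Q$ for either endpoint in (4) and average over $Q$, which is independent of $S$. By (3) and (5),
$$
-\mathrm L\,\frac{\mathbb E(N_t-k)_+}{n+1}\le c_\alpha(x)-F_x(t)\le \mathrm L\,\frac{\mathbb E(k-N_t)_+}{n+1}.\tag{6}
$$

**Step 3: center the count.** Choose $q$ with $F(q)=\mu$. Then $N=N_q\sim\mathrm{Bin}(n+1,\mu)$ has mean $k$, so at $t=q$ both expectations in (6) equal $\frac12\mathbb E|N-k|$.

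For $1\le j\le n+1$, consider
$$
\frac{\mathbb P(N=j)}{\mathbb P(N=j-1)}=\frac kj\cdot\frac{n+2-j}{n+1-k}.
$$
Both factors are at least $1$ when $j\le k$, and at most $1$ when $j>k$. So $k$ is the most likely of the $n+2$ values of $N$, and $\mathbb P(N=k)\ge1/(n+2)$. By Cauchy–Schwarz,
$$
\mathbb E|N-k|\le\sqrt{\operatorname{Var}(N)\,\mathbb P(N\ne k)}\le\sqrt{\frac{n+1}4\cdot\frac{n+1}{n+2}}=\frac{n+1}{2\sqrt{n+2}}.
$$
Hence (6) gives $|c_\alpha(x)-F_x(q)|\le \mathrm L/(4\sqrt{n+2})$, while (4) gives $|F_x(q)-F_x(\varphi)|\le \mathrm L|\mu-\beta|$. The triangle inequality and (3) yield (1). ∎

### A.2 Proof of Proposition 1

Take $t=\varphi$ in (6), and use (3) and $N_\varphi\sim\mathrm{Bin}(n+1,\beta)$. ∎

**Agreement with the original bounds.** The lower and upper bounds of Plassier et al. (2025) are $-\mathrm LM_{n,k}(\beta)$ and $\mathrm LM_{n,n+1-k}(1-\beta)$. Here $M_{n,k}(\beta)=\mathbb E(\beta-U_{(k)})_+$, where $U_{(k)}$ is the $k$th smallest of $n$ independent uniform variables on $[0,1]$. Applying (5) to uniform scores with $t=\beta$ gives
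$$
M_{n,k}(\beta)=\frac{\mathbb E(B-k)_+}{n+1}.
$$
Since $n+1-B\sim\mathrm{Bin}(n+1,1-\beta)$, the same formula gives $M_{n,n+1-k}(1-\beta)=\mathbb E(k-B)_+/(n+1)$. Their bounds therefore coincide with (2).

### A.3 Proof of Proposition 2

**Upper bound.** Keep $N$ from Step 3, and write $b_j=\mathbb P(N=j)$ and $\Delta_n=\mathbb E(N-k)_+/(n+1)$. Inequalities (4) and (6) prove (1) with $\Delta_n$ in place of $1/(4\sqrt{n+2})$.

The binomial recursion $(1-\mu)(j+1)b_{j+1}=\mu(n+1-j)b_j$, with $b_{n+2}=0$, implies
$$
(j-k)b_j=(1-\mu)\big(jb_j-(j+1)b_{j+1}\big).
$$
Summing over $k\le j\le n+1$ gives de Moivre's formula $\Delta_n=\mu(1-\mu)b_k$.

Robbins (1955) proved that, for every integer $j\ge1$,
$$
j!=\sqrt{2\pi j}\,(j/e)^je^{r_j},\qquad \frac1{12j+1}<r_j<\frac1{12j}.
$$
Substituting this into $b_k$ gives
$$
\Delta_n=\sqrt{\frac{\mu(1-\mu)}{2\pi(n+1)}}\;\exp\big(r_{n+1}-r_k-r_{n+1-k}\big).\tag{7}
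$$
The exponent is negative, since $r_{n+1}<r_k$ and $r_{n+1-k}>0$. This proves the bound. It improves on (1) because $\mu(1-\mu)\le1/4$ and $8\pi(n+1)>16(n+2)$ for $n\ge1$.

**Optimality.** Let $p=1-\alpha$. Choose $a>0$ small enough that $\mathrm La<p$ and $\alpha\le \mathrm L(\alpha-a)$. Define a density on $[0,1]$ by
$$
w(y)=\begin{cases}(p-\mathrm La)/(p-a),&0\le y\le p-a,\\ \mathrm L,&p-a<y\le p,\\ 0,&p<y\le p+a,\\ \alpha/(\alpha-a),&p+a<y\le1.\end{cases}
$$
Put $\theta=\min\{1/\mathrm L,\,1-1/\mathrm L\}$. Let $Y$ be uniform on $[0,1]$, and let $X\in\{0,1\}$ satisfy $\mathbb P(X=0\mid Y=y)=\theta w(y)$. The densities of $Y$ given $X=0$ and $X=1$ are $w$ and $(1-\theta w)/(1-\theta)$. Both are at most $\mathrm L$, and both give mass $p$ to $[0,p]$.

Take $V(x,y)=y$, $\mathbb T=\mathbb R$, $f_t(v)=v+t$, $\varphi=p$ and $\widehat\tau\equiv0$, and sample i.i.d. pairs. Then $S=Y$, H1–H4 hold, $\beta=p$, and $\epsilon_{\widehat\tau}\equiv0$.

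For $|u-p|\le a$ we have $p-F_0(u)=\mathrm L(p-u)_+$, and both sides are bounded on $[0,1]$. Since $k=np+O(1)$, Chebyshev's inequality gives
$$
\mathbb P(|Q-p|>a)\le\mathbb P\big(\mathrm{Bin}(n,p-a)\ge k\big)+\mathbb P\big(\mathrm{Bin}(n,p+a)<k\big)=O(1/n).
$$
Also $\mu=p+O(1/n)$, and (5) gives $\mathbb E(\mu-Q)_+=\mathbb P(Q<S\le\mu)=\Delta_n$. Therefore
$$
p-c_\alpha(0)=\mathrm L\,\mathbb E(p-Q)_++O(1/n)=\mathrm L\Delta_n+O(1/n).
$$
By (7), $\sqrt n\,\Delta_n\to\sqrt{\alpha(1-\alpha)/(2\pi)}$, which proves the stated limit. ∎
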